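\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\FF}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\lch}{\lambda_{\rm Ch}}

\begin{document}

\title{Phase Transitions in the Number of Measurements Needed to Track Chaos on a Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A particle descending a Cayley tree is a minimal model of chaos with Lyapunov exponent $\lambda$. An observer who takes a noisy measurement of every site can locate it when $\lambda$ is below the Kullback--Leibler divergence $D$ of the two outcome laws, at an exponential cost. We ask how few measurements suffice when sites are chosen adaptively in real time, each site is measured at most once, and no outcome is conclusive. For $\lambda<D$ we prove that the cost up to time $T$ can be made polynomial in $T$, and that its optimal exponent undergoes two further transitions. When $\lambda$ is at least the Chernoff information we compute the exponent exactly. With any smaller exponent, every strategy lets the entropy grow at the full rate $\lambda$. Below the Chernoff information, searching for a lost particle strictly lowers the exponent. At still smaller $\lambda$, a bounded mean number of measurements per step keeps the mean entropy bounded forever. We enclose this last threshold between two explicit values, but do not determine it. For Gaussian outcomes, with the known transition at signal strength $\mu_c$, the new transitions lie at $2\mu_c$ and between $(1+\sqrt2)\mu_c$ and $(3\sqrt3/2)\mu_c$.
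\end{abstract}

\maketitle

\textit{Introduction ---}
Chaos creates uncertainty and measurements remove it. In classical systems, this competition can produce a measurement-induced phase transition (MIPT) in the observer's posterior distribution. For a single monitored particle, the posterior is the Gibbs measure of a directed polymer with a planted path~\cite{KL}. Lattice versions have been studied in one dimension~\cite{JM,GGLD2} and in two and three dimensions~\cite{MN}. Gerbino, Giachetti, Le Doussal and De Luca~\cite{GGLD} used the Cayley tree as a model of chaos. They found that the posterior entropy stays bounded when the Lyapunov exponent is below a Kullback--Leibler divergence, and that this point is the freezing transition of the polymer~\cite{DS}. The same threshold governs the detection of a hidden path on a tree~\cite{BP}.

The observer of Ref.~\cite{GGLD} measures all of the exponentially many sites at every step. Its authors asked for strategies that still pinpoint the state with as few measurements as possible. This is the question we address.

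The closest earlier work concerns search in stored data. Road tracking on a tree~\cite{GJ} takes linear expected time for a strong enough signal~\cite{CY}, and sequential decoding has finite mean effort below the cutoff rate~\cite{JB,Arikan}. These methods repair a mistake by returning to earlier levels. An observer of a chaotic system cannot do so: a measurement that was not made is gone, and the neglected possibilities multiply. Breadth-first decoders~\cite{Hashimoto,Anderson,Simmons} do not go back either, but they never revisit a discarded branch. Our observer may do so at the current level, and the lower bounds must allow for this.

In this Letter, we show that the low-entropy phase splits into three parts. Next to the MIPT the cost is a power of time, which we compute, and nothing improves the exponent obtained by discarding unlikely branches. This stops being true exactly at the Chernoff information. Further inside the phase, the cost becomes linear. Complete proofs are in the End Matter (EM).

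\textit{The model ---}
Fix an integer $K\ge2$ and set $\lambda=\ln K$. The trajectory $x_0,x_1,\dots$ is a uniformly random path from the root of the $K$-ary tree. Measuring a site $j$ at level $t$ returns an outcome $a_j$ with law $P_1$ if $j=x_t$ and $P_0$ otherwise. Outcomes are independent given the trajectory. Throughout, we assume that $P_0\ne P_1$ are mutually absolutely continuous and that $D:=D_{\rm KL}(P_1\Vert P_0)<\infty$. We write $L=dP_1/dP_0$ and $L_j=L(a_j)$.

At time $t$ the observer may measure any sites of level $t$, one after another and each at most once. A \emph{strategy} chooses them using the previous outcomes and an independent random seed. It may depend on the final time $T$. Let $N_t$ be the number of measurements at time $t$, let $\CC_T=\sum_{t\le T}N_t$ be the cost, and let $S_t$ be the Shannon entropy of the posterior of $x_t$. We call a strategy \emph{pruning} if it measures only children of measured sites or of the root.

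A sequence of strategies, one for each $T$, \emph{pinpoints} the particle if
\begin{equation}
\lim_{n\to\infty}\liminf_{T\to\infty}\PP(x_T\text{ is among the $n$ most probable sites})=1 .
\end{equation}
This follows from $\av{S_T}=O(1)$, and it implies $\av{S_T}=o(T)$. The \emph{cost exponent} $\gamma$ is the infimum of the $\nu$ for which pinpointing is possible with $\av{\CC_T}=O(T^\nu)$. One outcome carries at most $\ln2$ of information about the trajectory, so $\av{S_T}\ge\lambda T-\av{\CC_T}\ln 2$ and $\gamma\ge1$.

Our lower bounds take a strong form. We call the budget $T^\nu$ \emph{useless} if every sequence of strategies with $\av{\CC_T}=O(T^\nu)$ has $\av{S_T}/T\to\lambda$. This is the entropy rate of an observer who measures nothing.

\textit{Polymer weights ---}
Give a site $j$ at level $t$ the weight $z_j=K^{-t}\prod L_i$, where $i$ runs over the \emph{measured} sites on the path to $j$, including $j$. Put $z(A)=\sum_{j\in A}z_j$. Let $\av{\cdot}_0$ be the average with all outcomes drawn from $P_0$. For any strategy and any function $f\ge0$ of the observer's record up to time $t$,
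\begin{equation}\label{bayes}
\av{f\,\one_{x_t=j}}=\av{f\,z_j}_0 .
\end{equation}
Indeed, given $x_t=j$, the likelihood ratio of the record against pure noise is $K^tz_j$. In particular, the posterior is proportional to $z_j$, as in Ref.~\cite{GGLD}.

All our results are expressed through
\begin{equation}
g(\alpha)=-\ln\av{L^\alpha}_0,\qquad 0\le\alpha\le1 .
\end{equation}
This function is continuous, vanishes at both ends, and is smooth and strictly concave in between. The tilted law $P_\alpha=e^{g(\alpha)}L^\alpha P_0$ has divergences
\begin{equation}\label{II}
I_0(\alpha):=D_{\rm KL}(P_\alpha\Vert P_0)=g-\alpha g',\qquad
I_1(\alpha):=D_{\rm KL}(P_\alpha\Vert P_1)=g+(1-\alpha)g' .
\end{equation}
As $\alpha$ crosses $(0,1)$, $I_0$ increases from $0$ to $D$ and $I_1$ decreases to $0$.

Suppose $\lambda<D$. The polymer freezes at the inverse temperature $\beta_c\in(0,1)$ with $I_0(\beta_c)=\lambda$. Set
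\begin{equation}
\chi(s)=\frac{\lambda-g(s)}{s},\qquad \phi(s)=\chi\big(\max\{s,\beta_c\}\big).
\end{equation}
Since $\chi'=(I_0-\lambda)/s^2$, the minimum of $\chi$ is at $\beta_c$. Thus $\phi$ is nondecreasing, with $\phi\le\phi(1)=\lambda$. The ratio $g(1-s)/s$ decreases strictly from $D$ to $0$. Hence there is a unique $\theta\in(0,1)$ with
\begin{equation}\label{theta}
g(1-\theta)=\theta\,\phi(\theta).
\end{equation}

\textit{The cost exponent ---}
Let $\lch=\max_\alpha g(\alpha)<D$ be the Chernoff information of $P_0$ and $P_1$.

\begin{theorem}\label{t1}
Suppose $\lambda<D$.
\begin{enumerate}
\item[(a)] For every $\nu>1/\theta$, pruning strategies pinpoint the particle with $\CC_T\le T^\nu$. Within the class of pruning strategies, every budget $T^\nu$ with $\nu<1/\theta$ is useless.
\item[(b)] If $\lambda\ge\lch$, every budget $T^\nu$ with $\nu<1/\theta$ is useless for all strategies. Hence $\gamma=1/\theta$.
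\item[(c)] If $\lambda<\lch$, then $\gamma<1/\theta$.
\end{enumerate}
If instead $\lambda\ge D$, every polynomial budget is useless.
\end{theorem}

The strategy in (a) keeps a list $A$ of sites. To \emph{advance it with threshold $\epsilon$}, the observer measures the set $A^+$ of all its children and retains those with $z_j\ge\epsilon z(A^+)$. This is a posterior threshold rule in the sense of Forney~\cite{Forney}, and a variant of the T-algorithm~\cite{Simmons}. For $s<\theta$, the particle is dropped with probability $O(\epsilon^s)$ per step, and the mean list size while it is present is $O(\epsilon^{s-1})$. Surviving for a time $T$ therefore costs about $T^{1/\theta}$.

The main issue is whether a dropped particle can be found again. Here is the picture behind the proof. After $t$ steps without measurement, the particle is hidden among $K^t$ sites. Meanwhile the observer follows a false track, or \emph{decoy}, whose outcomes look like samples of some $P_\beta$. The true particle would produce such outcomes with probability about $e^{-tI_1(\beta)}$. The observer can therefore respond by raising the effort by a factor of about $e^{tI_1(\beta)}$, and no more, without raising the mean cost. If $I_1(\beta)<\lambda$, the hiding places multiply faster than that. Noise supplies such a decoy with probability about $e^{-t[I_0(\beta)-\lambda]_+}$. The conditions $I_1\le\lambda$ and $I_0\le\lambda$ are compatible exactly when $\lambda\ge\lch$. In that case decoys come for free, and searching does not pay. The tradeoff between $I_0$ and $I_1$ is the one of Hoeffding's testing problem~\cite{Hoeffding}.

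\textit{Bounded cost per step ---}
Even an unlikely decoy matters if its probability decays more slowly than $K^{-t}$, the inverse cost of the eventual search. This suggests the second of the two thresholds
\begin{equation}
\lambda_-=\max_\beta\ \beta\,g(\beta),\qquad
\lambda_+=\max_\beta\ \frac{g(\beta)}{2-\beta},\qquad
0<\lambda_-\le\lambda_+<\lch .
\end{equation}

\begin{theorem}\label{t2}
\leavevmode
\begin{enumerate}
\item[(a)] If $\lambda>\lambda_+$, some budget $T^\nu$ with $\nu>1$ is useless. Hence $\gamma>1$.
\item[(b)] If $\lambda<\lambda_-$, a single strategy, independent of $T$, achieves $\sup_t\av{N_t}<\infty$ and $\sup_t\av{S_t}<\infty$. Hence $\gamma=1$.
\end{enumerate}
\end{theorem}

The strategy in (b) is explicit. Choose $\beta$ with $\beta g(\beta)>\lambda$, set $\alpha=\beta(1-\beta)$, and choose $m$ with
\begin{equation}\label{mcond}
\lambda/\alpha<m<g(\beta)/(1-\beta).
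\end{equation}
The root has score $w=1$. A child $j$ of a site $i$ has score $w_j=\min\{1,w_ie^{-m}L_j\}$, with $L_j$ replaced by $1$ if $j$ is not measured. This is the exponential of a reflected cumulative sum, like Page's statistic~\cite{Page}. Summing over level $t$, put $\Xi_t=\sum_jw_j^\beta$ and $Y_t=1+\sum_jw_j^\alpha$. For a small constant $\delta>0$, the observer measures the children of $j$ exactly when
\begin{equation}\label{rule}
w_j^{\beta^2}\ge\delta\,\Xi_t/Y_t .
\end{equation}
When the best score falls, the threshold falls as a higher power of it. The search then widens quickly enough to overtake abandoned branches. By Theorem~\ref{t1}(a), no pruning strategy achieves a linear cost, however strong the signal.

\textit{Gaussian outcomes and critical regime ---}
Let $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(\mu,1)$. Write $r=\mu/\mu_c$, where $\mu_c=\sqrt{2\lambda}$ is the MIPT. Then $D=r^2\lambda$, $g(\alpha)=D\alpha(1-\alpha)$ and $\beta_c=1/r$. The thresholds are
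\[
\lch=D/4,\qquad \lambda_+=(3-2\sqrt2)D,\qquad \lambda_-=4D/27 .
\]
Solving Eq.~\eqref{theta} gives Table~\ref{tab}.

\begin{table}[h]
\caption{\label{tab}The cost exponent for Gaussian outcomes.}
\begin{tabular}{l@{\qquad}l}
\toprule
Signal $r=\mu/\mu_c$ & Cost exponent\\
\midrule
$r\le1$ & $\gamma=\infty$\\
$1<r\le3/2$ & $\gamma=r/[2(r-1)]$\\
$3/2\le r\le2$ & $\gamma=r^2-r\sqrt{r^2-2}$\\
$2<r<1+\sqrt2$ & $1<\gamma<r^2-r\sqrt{r^2-2}$\\
$1+\sqrt2\le r\le3\sqrt3/2$ & $1\le\gamma<r^2-r\sqrt{r^2-2}$\\
$r>3\sqrt3/2$ & $\gamma=1$\\
\bottomrule
\end{tabular}
\end{table}

In particular, $\gamma$ is not analytic at $r=2$. A stronger signal can simulate a weaker one by rescaling and adding noise. There is thus a critical $r_*$ above which bounded mean effort and bounded mean entropy can be achieved together, and below which they cannot. Theorem~\ref{t2} gives
\begin{equation}
2.414\ldots=1+\sqrt2\ \le\ r_*\ \le\ 3\sqrt3/2=2.598\ldots
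\end{equation}
For comparison, the analogue of the cutoff rate for stored data is $\lambda=2g(1/2)$, that is, $r=\sqrt2$. Near the MIPT, in the variables $v=D-\lambda$ and $\sigma^2=\mu^2$ of Ref.~\cite{GGLD}, the table gives $\gamma\simeq\sigma^2/(2v)$. This is the same expression as the saturation entropy found there.

\textit{Conclusions ---}
Counting measurements changes the phase diagram of monitored chaos on a tree. In the chaotic phase, the reduction of the entropy rate found in Ref.~\cite{GGLD} cannot be obtained at any polynomial cost. In the low-entropy phase, a polynomial cost suffices. For $\lch\le\lambda<D$, the entropy rate jumps from $\lambda$ to $0$ as the budget exponent crosses $1/\theta$.

Two quantities remain undetermined: the value of $\gamma$ for $\lambda_-\le\lambda<\lch$, and the position of the last transition within $[\lambda_-,\lambda_+]$. We do not claim that either endpoint is sharp. A wide search uncovers new decoys of its own, an effect that our upper bound controls but our lower bound does not exploit.

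\clearpage
\appendix
\setcounter{secnumdepth}{2}
\begin{center}{\Large End Matter}\end{center}

We draw the outcomes of all sites in advance, so that measuring a site only reveals its outcome. Let $\FF_t$ be generated by the seed, the trajectory up to time $t$, and all outcomes up to level $t$. Constants $c$ may change from line to line, but do not depend on $t$, $T$ or $\epsilon$. We often use that an occupied site satisfies $\av{L^{-s}}=e^{-g(1-s)}\le1$ for $0\le s\le1$. In Secs.~\ref{A}--\ref{C} we assume $\lambda<D$ and write $b=\beta_c$.

\section{Moments of the weights}\label{A}

Let $U_k=\big(\sum\prod L^b\big)^{1/b}$, where the sum runs over the $K^k$ paths of length $k$ below a site, and the product over their $k$ outcomes. The first lemma is a standard type of estimate for multiplicative cascades~\cite{KP}.

\begin{lemma}\label{l1}
For $0<s\le1$, we have $u_k(s):=\av{U_k^s}_0\le e^{ks\phi(s)+o(k)}$.
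\end{lemma}

\begin{proof}
For $s\le b$, Jensen's inequality gives $u_k(s)\le(Ke^{-g(b)})^{ks/b}=e^{ks\phi(s)}$. For $s>b$, write $U_{k+1}^b=\sum_{i=1}^Kv_i^b$, where the $v_i$ are independent copies of $LU_k$. For every $\eta>0$ there is $c_\eta$ such that
\[
\Big(\sum_iv_i^b\Big)^{s/b}\le(1+\eta)\sum_iv_i^s+c_\eta\sum_{i\ne j}(v_iv_j)^{s/2}.
\]
The first term suffices when the second largest $v_i$ is a small enough fraction of the largest, and the second term suffices otherwise. Since $Ke^{-g(s)}=e^{s\phi(s)}$, we get
\[
u_{k+1}(s)\le(1+\eta)e^{s\phi(s)}u_k(s)+K^2c_\eta\,u_k(s/2)^2 .
\]
As $\phi$ is nondecreasing and $\eta$ is arbitrary, the claim for $s/2$ implies the claim for $s$. Finitely many halvings reach $(0,b]$.
\end{proof}

For a set $A$ of sites at level $t$ containing $x_t$, define
\[
\rho(A)=z(A)/z_{x_t},\qquad R(A)=\Big(\sum_{j\in A}z_j^b\Big)^{1/b}\Big/z_{x_t}\ \ge\ \rho(A)\ \ge\ 1 .
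\]
Both increase with $A$. Let $A^{(k)}$ be the descendants of $A$ at level $t+k$, with the weights they would have if all sites in between, and they themselves, were measured. Fix $s_0\in(0,\theta)$ so small that $\kappa_0:=g(1-s_0)-s_0\lambda>0$, which is possible because $\lambda<D$.

\begin{lemma}\label{l2}
Let $0<s<\theta$. There are $c,\kappa>0$ such that, for every $\FF_t$-measurable $A\ni x_t$ and every $k\ge0$,
\begin{align}
\av{R(A^{(k)})^s\mid\FF_t}&\le c+c\,e^{-\kappa k}|A|^{1/b}\rho(A),\label{Rbound}\\
\av{\rho(A^{(k)})^{s_0}\mid\FF_t}&\le c\,\rho(A)^{s_0}.\label{rhobound}
\end{align}
\end{lemma}

\begin{proof}
Condition on the trajectory. Let $\Pi_i$ be the product of $L$ over its last $i$ sites up to level $t+k$. Split $A^{(k)}\setminus\{x_{t+k}\}$ into groups. For $1\le i\le k$, one group consists of the sites whose last common ancestor with $x_{t+k}$ is at level $t+k-i$. Its contribution to $R^b$ is stochastically at most $(U_i/\Pi_i)^b$, with $U_i$ independent of $\Pi_i$. For each $j\in A\setminus\{x_t\}$, another group consists of the descendants of $j$. Its contribution is stochastically at most $(\rho(A)U_k/\Pi_k)^b$.

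Since $s<\theta$, we have $g(1-s)>s\phi(s)$. Lemma~\ref{l1} then gives $\av{(U_i/\Pi_i)^s}\le ce^{-\kappa i}$. Add the contributions, using subadditivity of $y^{s/b}$ if $s\le b$ and Minkowski's inequality in $L^{s/b}$ if $s>b$. This proves \eqref{Rbound}.

For \eqref{rhobound}, first average $\rho(A^{(k)})$ over the outcomes off the trajectory. The result is at most $1+\sum_{i=1}^kK^i/\Pi_i+\rho(A)K^k/\Pi_k$. Now use Jensen's inequality, subadditivity, and $\av{(K^i/\Pi_i)^{s_0}}=e^{-\kappa_0i}$.
\end{proof}

\section{Pruning: the upper bound in Theorem~\ref{t1}(a)}\label{B}

Given $\nu>1/\theta$, choose $s\in(1/\nu,\theta)$ and $\epsilon=T^{-\nu}$. Start from the root and advance one list with threshold $\epsilon$. Let $A_t^+$ be the set measured at time $t$, and $A_t$ the set retained, so that $|A_t|\le1/\epsilon$. Equation~\eqref{Rbound}, applied to the root, gives
\begin{equation}\label{key}
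\av{R(A_t^+)^s\,\one_{x_t\in A_t^+}}\le c .
\end{equation}
A \emph{drop} at time $t$ is the event $x_t\in A_t^+\setminus A_t$. It forces $\rho(A_t^+)>1/\epsilon$. Moreover, $\rho(A_t)\le\min\{1/\epsilon,R(A_t^+)\}$ when $x_t\in A_t$. Therefore
\begin{equation}\label{two}
\PP(\text{drop at }t)\le c\epsilon^s,\qquad
\av{|A_t|\,\one_{x_t\in A_t}}=\av{\rho(A_t)\,\one_{x_t\in A_t}}\le c\epsilon^{s-1}.
\end{equation}
The equality holds because, by Eq.~\eqref{bayes}, both sides equal $\av{|A_t|\,z(A_t)}_0$.

The probability of any drop by time $T$ is at most $cT\epsilon^s\to0$. The mean cost up to the first drop is at most $cT\epsilon^{s-1}=o(T^\nu)$. We may thus stop measuring when the cost would exceed $T^\nu$, and this changes the run with vanishing probability. Finally, the rank by weight of $x_T$ in $A_T^+$ is at most $\rho(A_T^+)$. By \eqref{key}, the $n$ heaviest sites of $A_T^+$ contain $x_T$ with probability at least $1-cn^{-s}-o(1)$. The $n$ most probable sites do at least as well. \qed

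\section{Recovery: proof of Theorem~\ref{t1}(c)}\label{C}

If $\lambda<\lch$, the minimum of $\chi$ is negative, so $\kappa_1:=g(b)-\lambda>0$. Fix $\eta>0$ with $\eta(4+5\lambda/\kappa_1)<1-b$. For $s\in(s_0,\theta)$, define $\epsilon$, $G$, $k$ and $\ell$ by
\[
G=\epsilon^{-\eta},\qquad T=\epsilon^{-s}G^{s_0/2},\qquad k=\lceil5\ln G/\kappa_1\rceil,\qquad \ell=\lceil(\ln T)^2\rceil .
\]
For large $T$ we have $k\le\ell$ and $G^4K^k\epsilon^{-b}\le1/\epsilon$.

\emph{The strategy.} Advance a main list as in Sec.~\ref{B}, with the same notation $A_t^+$, $A_t$, and remember the narrowly rejected sites
\[
\DD_t=\{j\in A_t^+:\ \epsilon/G\le z_j/z(A_t^+)<\epsilon\}.
\]
At time $t+k$, open a \emph{side list} for $\DD_t$ if
\begin{equation}\label{alarm}
0<|\DD_t|\le G^2\epsilon^{-b}\quad\text{and}\quad z(A_{t+k})\le G^{-3}K^{-k}z(A_t^+).
\end{equation}
It consists of the $K^k|\DD_t|$ descendants of $\DD_t$ at that level. These have not been measured since time $t$, so their weights agree within a factor $G$. Advance the side list for $\ell$ steps with threshold
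\[
\epsilon_t=(G^2K^k|\DD_t|)^{-1}\ge\epsilon .
\]
If its total weight has then grown by a factor at least $T^2$, \emph{promote} it: it becomes the main list, and all other lists and all stored sets $\DD$ are forgotten. Otherwise close it. In each step we first advance all lists, then promote or close, and then open. Lists that coexist are disjoint.

\emph{The bounds \eqref{key} and \eqref{two} still hold.} For $t\le\ell$ no promotion has occurred. For $t>\ell$, the set $A_t^+$ descends through measured sites from a single list present at time $t-\ell$. If $x_t\in A_t^+$, that list is the unique list $A$ containing $x_{t-\ell}$. It is $\FF_{t-\ell}$-measurable and has $|A|,\rho(A)\le1/\epsilon$. Equation~\eqref{Rbound} bounds the left side of \eqref{key} by $c+ce^{-\kappa\ell}\epsilon^{-1-1/b}$, which is bounded. Then \eqref{two} follows as before. The expected number of drops up to time $T$ is at most $cG^{s_0/2}$.

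\emph{Failures.} Each of the following has vanishing probability.

(i) A side list opened without the particle is promoted. The weight of such a list is a nonnegative supermartingale, so the total probability is at most $T\cdot T^{-2}$.

(ii) For some $t\le T$, we have $x_t\in A_t^+$ and $R(A_t^+)>G/\epsilon$. By \eqref{key}, this has probability at most $cT(\epsilon/G)^s=cG^{s_0/2-s}$.

(iii) A drop occurs in the last $k+\ell+1$ steps. This has probability at most $c\ell\epsilon^s$.

(iv) None of (i)--(iii) occurs, but some drop at a time $t$ is not followed by the promotion, at time $t+k+\ell$, of a list containing the particle. Condition on $\FF_t$, and suppose that a drop occurs with $R(A_t^+)\le G/\epsilon$. Then
\[
x_t\in\DD_t,\qquad \sum_{j\in A_t^+}z_j^b\le G^bz(A_t^+)^b,\qquad\text{and hence}\qquad|\DD_t|\le G^2\epsilon^{-b}.
\]
Outside (i), no other promotion interferes. The descendants of $A_t$ see pure noise, so $z(A_t^{(k)})^b$ has conditional mean at most $G^bz(A_t^+)^bK^{-kb}e^{-\kappa_1k}$. The second condition in \eqref{alarm} thus fails with probability at most $G^{4b}e^{-\kappa_1k}\le1/G$. Otherwise a side list opens around the particle, with $\rho\le GK^k|\DD_t|=1/(G\epsilon_t)$. By \eqref{rhobound}, it loses the particle within $\ell$ steps with probability at most $c\ell G^{-s_0}$. If it keeps the particle, its weight grows by a factor at least $\epsilon K^{-\ell}\Pi$, where $\Pi$ is the product of $L$ along those $\ell$ steps of the trajectory. This factor is below $T^2$ with probability at most $(T^2/\epsilon)^{s_0}e^{-\kappa_0\ell}\le1/G$. Summing over drops, (iv) has probability at most $c\ell G^{-s_0/2}\to0$.

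Call the run \emph{good} if none of (i)--(iv) occurs. In a good run, the particle is in the main list except during the $k+\ell$ steps after each drop. In particular $x_T\in A_T^+$, and pinpointing follows from \eqref{key}.

\emph{Cost.} By \eqref{two}, advancing the sets $A_t$ that contain the particle costs at most $cT\epsilon^{s-1}$ on average. A side list for $\DD_t$ costs at most $\ell K/\epsilon_t=\ell KG^2K^k|\DD_t|$. Let $O_t$ be the event that it is opened. By Eqs.~\eqref{bayes} and \eqref{alarm},
\begin{align*}
\av{|\DD_t|\,\one_{O_t}\one_{x_{t+k}\in A_{t+k}}}
&=\av{|\DD_t|\,\one_{O_t}\,z(A_{t+k})}_0
\le G^{-3}K^{-k}\av{|\DD_t|\,z(A_t^+)}_0\\
&\le G^{-2}K^{-k}\epsilon^{-1}\av{z(\DD_t)}_0
= G^{-2}K^{-k}\epsilon^{-1}\,\PP(x_t\in\DD_t).
\end{align*}
The last probability is at most $c\epsilon^s$. So the side lists opened while the particle is in the main list cost at most $c\ell T\epsilon^{s-1}$ on average.

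In a good run, all remaining measurements belong to main-list steps taken, or side lists opened, within $k+\ell+1$ steps after a drop. They number at most $c\ell^2/\epsilon$ per drop. Altogether, $\av{\CC_T\one_{\rm good}}\le c\ell^2T\epsilon^{s-1}$. We may therefore cap the cost at $\ell^3T\epsilon^{s-1}$ without affecting pinpointing. Since $T=\epsilon^{-s-\eta s_0/2}$, and $\eta$ and $s_0$ do not depend on $s$, letting $s\uparrow\theta$ gives
\[
\gamma\le1+\frac{1-\theta}{\theta+\eta s_0/2}<\frac1\theta .\qquad\qed
\]

\section{Bounded cost: proof of Theorem~\ref{t2}(b)}\label{D}

Use the rule \eqref{rule}, and call a site \emph{active} if it satisfies it. Since $\beta=\alpha+\beta^2$,
\begin{equation}\label{inactive}
\sum_{j\ \rm inactive}w_j^\beta\le\frac{\delta\,\Xi_t}{Y_t}\sum_jw_j^\alpha\le\delta\,\Xi_t .
\end{equation}
An active site has $w_j^\alpha\ge(\delta\Xi_t/Y_t)^{(1-\beta)/\beta}$. Write $\omega_t=w_{x_t}$ for the score of the particle. As $\Xi_t\ge\omega_t^\beta$, we obtain
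\begin{equation}\label{count}
N_{t+1}\le K\delta^{-(1-\beta)/\beta}\,Y_t^{1/\beta}\,\omega_t^{-(1-\beta)} .
\end{equation}
We bound the moments of the two random factors.

\emph{Moments of $Y_t$.} Given $\FF_t$ and $x_{t+1}$, the terms $w_j^\alpha$ at level $t+1$ are independent and lie in $[0,1]$. Their total mean is at most $1+q_0Y_t$, where $q_0=Ke^{-\alpha m}<1$ by \eqref{mcond}. Choose $\eta>0$ with $q_1:=q_0(e^\eta-1)/\eta<1$. The inequality $e^{\eta y}\le1+(e^\eta-1)y$ on $[0,1]$, followed by Jensen's inequality, gives
\[
\av{e^{\eta Y_{t+1}}}\le c\av{e^{\eta q_1Y_t}}\le c\av{e^{\eta Y_t}}^{q_1}.
\]
Hence every moment of $Y_t$ is bounded uniformly in $t$.

\emph{Moments of $1/\omega_t$.} We choose $s>1-\beta$ so that, with $u=s+\beta^2$,
\begin{equation}\label{three}
u<1,\qquad sm<g(1-s),\qquad \lambda-g(\beta)+(u-\beta)m<0 .
\end{equation}
By continuity it is enough to check these at $s=1-\beta$. There $u=1-\alpha$, and the second inequality is part of \eqref{mcond}. The third holds because $(u-\beta)m=(1-\beta)^2m<(1-\beta)g(\beta)$ and $\lambda<\beta g(\beta)$.

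Put $\xi=Ke^{-\beta m}(e^{-g(\beta)}+\delta)$. By \eqref{three}, there is $q<1$ such that, for all small $\delta$,
\[
e^{sm-g(1-s)}\le q,\qquad \xi e^{um}\le q .
\]
Define $F_t=\omega_t^{-s}$ and $H_t=\Xi_t\,\omega_t^{-u}$. For $0\le p\le1$, we have $\omega_{t+1}^{-p}\le1+e^{pm}\omega_t^{-p}L^{-p}$, where $L$ is the likelihood ratio at $x_{t+1}$ if that site is measured and $1$ otherwise. In either case,
\begin{equation}\label{crude}
\av{\omega_{t+1}^{-p}\mid\FF_t,x_{t+1}}\le1+e^{pm}\omega_t^{-p}.
\end{equation}
If $x_t$ is active and $p=s$, the factor $e^{sm}$ improves to $q$. If $x_t$ is inactive, then $\omega_t^{\beta^2}<\delta\Xi_t$, that is, $F_t<\delta H_t$. Thus
\begin{equation}\label{Frec}
\av{F_{t+1}\mid\FF_t}\le1+qF_t+\delta e^{sm}H_t .
\end{equation}

Next write $\Xi_{t+1}=\omega_{t+1}^\beta+\Xi'$. Given $\FF_t$ and $x_{t+1}$, the sum $\Xi'$ is independent of $\omega_{t+1}$. By \eqref{inactive}, its mean is at most $\xi\,\Xi_t$. Also $\omega_{t+1}^{\beta-u}\le\omega_{t+1}^{-s}$, $\xi<1$ and $\Xi_t\le Y_t$. Using \eqref{crude} with $p=s$ and $p=u$, we find
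\begin{equation}\label{Hrec}
\av{H_{t+1}\mid\FF_t}\le1+e^{sm}F_t+Y_t+qH_t .
\end{equation}
Set $V_t=\av{F_t+\sqrt\delta H_t}$. Equations \eqref{Frec} and \eqref{Hrec} give
\[
V_{t+1}\le c+(q+\sqrt\delta\,e^{sm})V_t .
\]
For small $\delta$ this is a contraction, so $\sup_t\av{\omega_t^{-s}}<\infty$.

Since $s>1-\beta$, H\"older's inequality in \eqref{count} yields $\sup_t\av{N_t}<\infty$. The numbers $w_j^\alpha/Y_t$ are functions of the record and sum to less than $1$. Gibbs' inequality then gives
\[
\av{S_t}\le\alpha\av{\ln(1/\omega_t)}+\av{\ln Y_t}\le c .\qquad\qed
\]

\section{Decoys: the lower bounds}\label{E}

All remaining claims follow from one statement.

\begin{proposition}\label{p}
Let $\alpha,\beta,\beta'\in(0,1)$ and $\tau>0$, and set
\[
\Delta=\lambda-I_0(\alpha)-I_1(\beta),\qquad
J=I_1(\alpha)+[I_0(\beta)-\lambda]_++\tau[I_0(\beta')-\lambda]_+ .
\]
If $\Delta>0$, $I_1(\beta')\le\lambda$ and $J\le\tau\lambda$, then every budget $T^\nu$ with $\nu<1+\Delta/J$ is useless. For pruning strategies, the same conclusion holds with $\tau=0$ under the sole condition $\Delta>0$.
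\end{proposition}

We use the following theorem of Biggins~\cite{Biggins}. If all outcomes have law $P_0$ and $I_0(\alpha)<\lambda$, the number of paths of length $n$ below a site with $\sum\ln L\ge-ng'(\alpha)$ is almost surely $e^{n(\lambda-I_0(\alpha))+o(n)}$. We also use the change of measure along a distinguished path, as in Ref.~\cite{Lyons}.

\begin{proof}
We may assume $\nu\ge1$. Fix $\eta\in(0,\Delta)$ with $\nu(J+5\eta)<J+\Delta-2\eta$, and put
\[
n=\lfloor\ln T/(J+5\eta)\rfloor,\qquad n'=\lceil\tau n\rceil,\qquad k=n+n' .
\]
For large $T$, we have $\av{\CC_T}\le e^{n(J+\Delta-2\eta)}$. Divide time into windows of length $k$. Call a window \emph{cheap} if its expected cost, conditioned on $\FF$ at its start, is at most $B=e^{n(\Delta-3\eta)}$.

In Steps 1--3 we work in one window, condition on $\FF$ at its start, and count levels from there. Let $\PP$ be the true law, and let $\PP_0$ be the law under which all outcomes in the window are noise. Single out two children of the initial position. Under a third law $\QQ$, a uniformly random path through the first child, the decoy, has outcomes $P_{\beta_i}$ at level $i$. Here $\beta_i=\beta$ for $i\le n$ and $\beta_i=\beta'$ for $n<i\le k$. All other outcomes are noise. The limits below are uniform over strategies and over the conditioning.

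\emph{Step 1: a cheap strategy leaves many sites unmeasured.}
Let $\mathcal A$ be the set of sites at level $n$ below the second child for which the product of $L$ over the $n$ levels is at least $e^{-n(g'(\alpha)+\eta)}$. This subtree is pure noise under $\QQ$. By Biggins' theorem, $|\mathcal A|\ge e^{n(\lambda-I_0(\alpha)-\eta)}$ with $\QQ$-probability tending to $1$. Let $\mathcal U$ be the set of descendants of $\mathcal A$ at level $k$ whose paths contain no measured site at levels $n+1,\dots,k$. Define
\[
M=\tfrac12e^{n(\lambda-I_0(\alpha)-\eta)}K^{n'},\qquad E=\{|\mathcal U|\ge M\}.
\]

Identify the decoy under $\QQ$ with the trajectory under $\PP$. On the path and the outcomes up to level $i$, the density of $\QQ$ with respect to $\PP$ is $K\prod_{h\le i}(dP_{\beta_h}/dP_1)$ if the path goes through the first child. The product is taken along the path. Under $\QQ$, the logarithms of its factors are independent with means $I_1(\beta_h)$, and $I_1(\beta')\le\lambda$. By the strong law of large numbers, there is an event $\mathcal T$ with $\QQ(\mathcal T)\to1$ on which the density is at most $e^{n(I_1(\beta)+\eta)}K^{i-n}$ for all $n<i\le k$. The count $N_i$ depends only on outcomes up to level $i$. In a cheap window, therefore,
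\[
\Big\langle\one_{\mathcal T}\sum_{i=n+1}^kN_iK^{n-i}\Big\rangle_{\QQ}\le Be^{n(I_1(\beta)+\eta)}=e^{n(\lambda-I_0(\alpha)-2\eta)} .
\]
By Markov's inequality, the sum is at most $|\mathcal A|/2$ with $\QQ$-probability tending to $1$. A measurement at level $i$ removes at most $K^{n'}K^{n-i}$ of the $|\mathcal A|K^{n'}$ descendants of $\mathcal A$. Hence $\QQ(E)\to1$.

\emph{Step 2: noise can produce the decoy.}
On the outcomes alone, the density $\Lambda=d\QQ/d\PP_0$ is the average of $\prod_{h\le k}(dP_{\beta_h}/dP_0)$ over paths through the first child. Sort these paths by the last level $i$ that they share with the decoy. Given the decoy and its outcomes, the $\QQ$-mean of $\Lambda$ is at most
\[
\sum_{i=1}^kK^{1-i}\prod_{h\le i}\frac{dP_{\beta_h}}{dP_0},
\]
with the product along the decoy. By the strong law, this is at most $e^{n(J-I_1(\alpha)+\eta/2)}$ with probability tending to $1$. Markov's inequality gives $\QQ(\Lambda\le e^{n(J-I_1(\alpha)+\eta)})\to1$. Together with Step 1, this shows that in a cheap window and for large $n$,
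\begin{equation}\label{null}
\PP_0(E)\ge\tfrac12e^{-n(J-I_1(\alpha)+\eta)} .
\end{equation}

\emph{Step 3: the particle can be among the unmeasured sites.}
Let $\mathcal H$ be generated by all outcomes in the first $n$ levels and the measured outcomes in the remaining levels. It determines $\mathcal U$ and the observer's record. Equation~\eqref{bayes} holds for $\mathcal H$, with weights $\tilde z_j$ built from the outcomes that $\mathcal H$ reveals. For $j\in\mathcal U$,
\[
\tilde z_j\ge\zeta:=K^{-k}e^{-n(g'(\alpha)+\eta)} .
\]
Call the window \emph{fatal} if $E$ holds, $x_k\in\mathcal U$, and an auxiliary coin with success probability $\zeta/\tilde z_{x_k}$ succeeds. For every $H\in\mathcal H$,
\[
\PP(H,\ \text{fatal},\ x_k=j)=\zeta\,\PP_0(H,\ E,\ j\in\mathcal U).
\]
Thus, given $\mathcal H$ and a fatal window, $x_k$ is uniform on a set of at least $M$ sites. Since $I_0+g'=I_1$, we have $\zeta M=\frac12e^{-n(I_1(\alpha)+2\eta)}$. By \eqref{null}, a cheap window is fatal with conditional probability at least
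\[
p:=\tfrac14e^{-n(J+3\eta)} .
\]

\emph{Step 4: some window is fatal.}
Add the coins to the filtration, and consider the first $W=\lceil e^{n(J+4\eta)}\rceil$ windows. Their total length $Wk$ is $o(T)$. The expected number of windows that are not cheap is at most $\av{\CC_T}/B\le e^{n(J+\eta)}=o(W)$. So at least $W/2$ are cheap, with probability tending to $1$. The indicator that no window so far is fatal, divided by $(1-p)^{\#\text{cheap windows so far}}$, is a supermartingale. Hence the probability that no window is fatal is at most $o(1)+(1-p)^{W/2}\to0$.

\emph{Step 5: the particle is not found again.}
Let $\mathcal L$ be the set of the $K^{T-Wk}$ heaviest sites at time $T$, with ties broken in a fixed way. Condition on window $i\le W$ being the first fatal one, on $\FF$ at its start, and on its $\mathcal H$. Then $x_{ik}$ is uniform on at least $M$ sites, and the trajectory continues uniformly.

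Consider a fictitious continuation of the strategy in which all later outcomes are noise. It is independent of the trajectory. Couple it to the real run by using the same outcomes off the trajectory. Put $M'=\lceil e^{n(J+\Delta-3\eta/2)}\rceil$. The first $M'$ measurements of the continuation hit the trajectory with probability at most $M'/M$. Its final set $\mathcal L$ contains $x_T$ with probability at most $1/M$. If there is no such hit and $\CC_T\le M'$, the two runs coincide. Therefore
\[
\PP(x_T\in\mathcal L)\le o(1)+\PP(\CC_T>M')+(M'+1)/M .
\]
The middle term vanishes by Markov's inequality. The last vanishes because $\tau\lambda\ge J$ gives $M\ge\frac12e^{n(J+\Delta-\eta)}$. Every site outside $\mathcal L$ has posterior probability at most $1/|\mathcal L|$. Hence
\[
\lambda T\ge\av{S_T}\ge\PP(x_T\notin\mathcal L)\,\lambda(T-Wk)=(1-o(1))\lambda T .
\]

For pruning strategies, take $n'=1$ and any $\beta'\in(0,1)$. The single extra factor in Steps 1 and 2 is bounded in probability, so Steps 1--4 hold with $\tau=0$. After a fatal window, a pruning strategy never measures a descendant of $\mathcal U$. The two runs in Step 5 then always coincide, and $\PP(x_T\in\mathcal L)\le o(1)+1/M\to0$.
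\end{proof}

\emph{Proof of the lower bounds in Theorem~\ref{t1}(a,b).}
Take $\alpha=1-\theta$ and $\beta=\max\{\theta,\beta_c\}$, so that $I_0(\beta)\ge\lambda$. For (a), take $\tau=0$. For (b), let $\beta'$ maximize $g$. Then $I_0(\beta')=I_1(\beta')=\lch\le\lambda$, so $J$ does not depend on $\tau$, and $J\le\tau\lambda$ for large $\tau$. In both cases $J=I_1(\alpha)+I_0(\beta)-\lambda>0$, and Eq.~\eqref{II} gives
\[
J+\Delta=g'(\alpha)-g'(\beta).
\]
By Eq.~\eqref{theta}, $I_1(\alpha)=\theta[\phi(\theta)+g'(\alpha)]$. Also $I_0(\beta)-\lambda=-\beta[\phi(\theta)+g'(\beta)]$. Either $\beta=\theta$, or $\beta=\beta_c$ and the last bracket vanishes. In both cases its prefactor $\beta$ may be replaced by $\theta$. Adding, we get $J=\theta(J+\Delta)$. Thus $\Delta>0$ and $1+\Delta/J=1/\theta$. \qed

\emph{Proof of the last claim of Theorem~\ref{t1}.}
Let $\lambda\ge D$, and again let $\beta'$ maximize $g$. Now $J=I_1(\alpha)$ for all $\alpha$, $\beta$ and $\tau$, and we take $\tau$ large. As $\beta\uparrow1$,
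\[
\Delta\to\lambda-I_0(\alpha)\ge\int_\alpha^1y\,|g''(y)|\,dy\ge\frac{\alpha}{1-\alpha}\int_\alpha^1(1-y)\,|g''(y)|\,dy=\frac{\alpha}{1-\alpha}\,J .
\]
Taking $\alpha$ close to $1$ makes $\Delta/J$ arbitrarily large. \qed

\emph{Proof of Theorem~\ref{t2}(a).}
Let $\beta'\in(0,1)$ maximize $g(\beta')/(2-\beta')$. Then $g(\beta')=(2-\beta')\lambda_+$ and $g'(\beta')=-\lambda_+$. By Eq.~\eqref{II},
\[
I_1(\beta')=\lambda_+<\lambda,\qquad I_0(\beta')=2\lambda_+<2\lambda .
\]
Choose $\alpha$ near $0$ and $\beta$ near $1$, so that $\Delta>0$. Since $[I_0(\beta')-\lambda]_+<\lambda$, the condition $J\le\tau\lambda$ holds for large $\tau$. Proposition~\ref{p} now applies to every $\nu\in(1,1+\Delta/J)$. \qed

\end{document}
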